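\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for Inexact Proximal Alternating
Minimisation Based on a Truncated Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence of the whole sequence of iterates is a central question for
non-convex block descent methods. Chouzenoux, Corbineau, Pesquet and
Scrivanti showed that every bounded sequence generated by their inexact
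scheme P-SASL-PAM has finite length and converges to a critical point. We
give a short, self-contained proof under the same assumptions. Firstly, we
bound each step that ends near a fixed cluster point by the decrease of a
modified desingularising function during that step. Secondly, we telescope a
truncated distance to the cluster point. The proof needs no induction
confining the iterates to a ball, no uniformised Kurdyka-\L{}ojasiewicz
inequality, and no recursion between consecutive step lengths.
\end{abstract}

\noindent\textbf{Keywords:} Alternating minimisation; Inexact proximal step;
Variable metric; Kurdyka-\L{}ojasiewicz property; Finite length

\section{Introduction}

Variational models that estimate an image together with the parameters of its
prior lead to non-smooth, non-convex problems in several blocks of variables.
These are usually solved one block at a time. Proximal alternating
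minimisation was analysed in \cite{PAM}, a linearised form in \cite{PALM}, an
inexact variable metric form in \cite{BCVMFB}, and a majorisation-minimisation
framework, TITAN, in \cite{TITAN}. In \cite{CCPS}, Chouzenoux, Corbineau,
Pesquet and Scrivanti combined a preconditioned forward-backward step on one
block with proximal steps on the others, all computed inexactly. Their main
theorem \cite[Section 3.4]{CCPS} states that bounded sequences generated by
this method, named P-SASL-PAM, have finite length and converge to a critical
point. Its proof establishes a descent estimate and a subgradient estimate,
and then invokes the abstract theorem of Attouch, Bolte and Svaiter
\cite[Theorem 2.9]{ABS}.

Results of this kind rest on the Kurdyka-\L{}ojasiewicz (K\L{}) inequality
\cite{Loja,Kurdyka} and face two obstacles. The first is a delay. The
algorithm controls a subgradient at the end of a step, whereas the concavity
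of the desingularising function calls for one at its beginning. The usual
remedy is a recursion between two consecutive step lengths
\cite{ABS,PALM,FGP}.

The second obstacle is that the K\L{} inequality is local. In \cite{ABS,FGP},
the authors restart the sequence at a suitable index and show by induction
that it stays in a ball. Such a confinement argument is used even when there
is no delay, both in discrete time \cite[Theorem 1]{BMMN} and in continuous
time \cite[Theorem 3.3]{CM}. In \cite{AB,PALM}, the authors instead study the
set of all cluster points and make the K\L{} inequality uniform around it by a
covering argument. This route is followed in \cite{Ochs} and remains in use in
recent work \cite{Adly,Tao}.

In this paper, we read the trajectory backwards from the cluster point. The
distance to that point, truncated at the radius of the K\L{} ball, can
decrease only during a step that \emph{ends} in the ball. These are precisely
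the steps for which the algorithm supplies a subgradient inside the ball. It
therefore suffices to bound each of them by a telescoping quantity, and one
never has to show beforehand that the iterates stay in the ball.

Several ingredients are borrowed. The block estimates of
Lemma~\ref{lem:estimate} are those of \cite{CCPS}, which follow \cite{ABS}, and
we prove them again. Bounding a length by the decrease of a concave function
of the objective is \L{}ojasiewicz's idea. Distinguishing cases according to
whether the objective gap is halved is an idea that we recall from the work of
Merlet and Pierre on the backward Euler scheme \cite{MP}, for power-type
inequalities. A similar distinction appears in the proof of
\cite[Theorem 4]{FGP}. A desingularising function is combined with a square
root in \cite[Theorem 3]{FGP}, to bound the distance to the limit once
convergence is known. We have not found the truncated distance argument in
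earlier work.

This work thus provides (i) a one-step length estimate for an arbitrary
concave desingularising function; (ii) a telescoping argument that replaces
both confinement and uniformisation; (iii) as a result, a complete proof of
the main theorem of \cite{CCPS} that cites no other convergence result.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:method} recalls
the algorithm and proves its convergence, the proof occupying
Section~\ref{sec:convergence}. Section~\ref{sec:application} treats
essentially cyclic updates, Section~\ref{sec:comparison} compares the proof
with earlier ones, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

Write $\zeta=(\zeta_0,\dots,\zeta_d)\in\R^N$, with $\zeta_i\in\R^{n_i}$ and
$N=n_0+\dots+n_d$. The function to be minimised is
\begin{equation}\label{eq:objective}
\theta(\zeta)=q(\zeta)+f(\zeta_0)+\sum_{i=1}^d g_i(\zeta_i).
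\end{equation}
In the imaging model of \cite{CCPS}, $\zeta_0$ is the image, $f$ is the data
fidelity term, and the other blocks are the shape and scale maps of a
generalised Gaussian prior. We keep the general hypotheses of that paper.

\begin{assumption}\label{as:model}\leavevmode
\begin{enumerate}
\item[(i)] $q:\R^N\to\R$ is differentiable and bounded below, and $\nabla q$
is Lipschitz on every bounded set.
\item[(ii)] $f:\R^{n_0}\to\R$ is differentiable and bounded below, and
$\nabla f$ is $L_f$-Lipschitz.
\item[(iii)] Each $g_i:\R^{n_i}\to(-\infty,+\infty]$ is proper, lower
semicontinuous, bounded below, and continuous relative to its domain.
\item[(iv)] $\theta$ is a K\L{} function in the sense of
Definition~\ref{def:KL}.
\end{enumerate}
\end{assumption}

In particular, $\theta$ is lower semicontinuous, and it is continuous relative
to $\dom\theta=\{\theta<+\infty\}$.

\section{The P-SASL-PAM Method}\label{sec:method}

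We first recall the subdifferential and the K\L{} property. We then state the
algorithm and prove its convergence.

\subsection{Subdifferential Calculus}

Let $h:\R^n\to(-\infty,+\infty]$ be proper and lower semicontinuous.

\begin{definition}[Limiting subdifferential]
A vector $r$ is a Fr\'echet subgradient of $h$ at $u\in\dom h$ if
$h(v)\ge h(u)+\langle r,v-u\rangle+o(\|v-u\|)$ as $v\to u$. The set
$\partial h(u)$ consists of the limits of Fr\'echet subgradients taken at
points $u^k\to u$ with $h(u^k)\to h(u)$. It is empty if $u\notin\dom h$. The
point $u$ is critical if $0\in\partial h(u)$.
\end{definition}

We set $\dist(0,\varnothing)=+\infty$. Two textbook facts \cite{RW} will be
needed.

\begin{proposition}\label{prop:calculus}\leavevmode
\begin{enumerate}
\item[(i)] If $u^k\to u\in\dom h$, $h(u^k)\to h(u)$ and
$\dist(0,\partial h(u^k))\to0$, then $0\in\partial h(u)$.
\item[(ii)] Under Assumption~\ref{as:model}, if $r_0=\nabla f(\zeta_0)$ and
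$r_i\in\partial g_i(\zeta_i)$ for $1\le i\le d$, then
$\nabla q(\zeta)+(r_0,\dots,r_d)\in\partial\theta(\zeta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For large $k$, pick $r^k\in\partial h(u^k)$ with $r^k\to0$. Approximate
$(u^k,h(u^k),r^k)$ within $1/k$ by a triple $(v^k,h(v^k),s^k)$, where $s^k$ is
a Fr\'echet subgradient at $v^k$, and apply the definition.

(ii) For Fr\'echet subgradients, add their defining inequalities to the
first-order expansions of $q$ and $f$. The general case follows by passing to
the limit, since $q$ and $f$ are $\mathcal C^1$.
\end{proof}

\subsection{The K\L{} Property}

\begin{definition}[K\L{} property]\label{def:KL}
The function $h$ has the K\L{} property at $u^*$ if there exist
$\varepsilon>0$, $\eta\in(0,+\infty]$ and a continuous concave function
$\varphi:[0,\eta)\to[0,+\infty)$, with $\varphi(0)=0$ and with a continuous
positive derivative on $(0,\eta)$, such that
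\begin{equation}\label{eq:KL}
\varphi'\big(h(u)-h(u^*)\big)\,\dist(0,\partial h(u))\ge1
\end{equation}
whenever $\|u-u^*\|<\varepsilon$ and $0<h(u)-h(u^*)<\eta$. It is a K\L{}
function if this holds at every $u^*$ with $\partial h(u^*)\neq\varnothing$.
\end{definition}

\subsection{The Algorithm}

Let $\|u\|_A^2=u^\top Au$, and let $\nabla_i$ be the gradient with respect to
block $i$. The method uses symmetric matrices $(A_\ell)_{\ell\in\N}$ subject to
the following two conditions.

\begin{assumption}\label{as:metric}
There exist $0<\underline\nu\le\overline\nu$ such that
$\underline\nu\,\mathbb I_{n_0}\preceq A_\ell\preceq
\overline\nu\,\mathbb I_{n_0}$ for every $\ell\in\N$.
\end{assumption}

\begin{assumption}\label{as:major}
For every $\ell\in\N$ and all $u,v\in\R^{n_0}$,
\begin{equation}\label{eq:major}
f(u)\le f(v)+\langle\nabla f(v),u-v\rangle+\tfrac12\|u-v\|_{A_\ell}^2 .
\end{equation}
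\end{assumption}

The displacement and the intermediate points of iteration $\ell$ are denoted by
\[
\Delta^\ell=\zeta^{\ell+1}-\zeta^\ell,\qquad
\zeta^{\ell+1,i}=(\zeta_0^{\ell+1},\dots,\zeta_{i-1}^{\ell+1},
\zeta_i^\ell,\dots,\zeta_d^\ell)\quad(0\le i\le d+1).
\]
Thus $\zeta^{\ell+1,0}=\zeta^\ell$ and $\zeta^{\ell+1,d+1}=\zeta^{\ell+1}$.

\begin{algo}[P-SASL-PAM \cite{CCPS}]\label{alg:main}
Fix $\zeta^0\in\dom\theta$, $\gamma_0\in(0,1)$, $\gamma_1,\dots,\gamma_d>0$ and
$\tau_0,\dots,\tau_d>0$. At iteration $\ell\in\N$, choose $\zeta_0^{\ell+1}$
such that
\begin{align}
q(\zeta^{\ell+1,1})+\langle\nabla f(\zeta_0^\ell),\Delta_0^\ell\rangle
+\frac1{2\gamma_0}\|\Delta_0^\ell\|_{A_\ell}^2&\le q(\zeta^\ell),
\label{eq:D0}\\
\|\nabla f(\zeta_0^\ell)+\nabla_0q(\zeta^{\ell+1,1})\|
&\le\tau_0\|\Delta_0^\ell\|.\label{eq:O0}
\end{align}
Then, for $i=1,\dots,d$, choose $\zeta_i^{\ell+1}$ and
$r_i^{\ell+1}\in\partial g_i(\zeta_i^{\ell+1})$ such that
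\begin{align}
\theta(\zeta^{\ell+1,i+1})+\frac1{2\gamma_i}\|\Delta_i^\ell\|^2
&\le\theta(\zeta^{\ell+1,i}),\label{eq:Di}\\
\|r_i^{\ell+1}+\nabla_iq(\zeta^{\ell+1,i+1})\|
&\le\tau_i\|\Delta_i^\ell\|.\label{eq:Oi}
\end{align}
\end{algo}

\begin{remark}
In \cite{CCPS}, the updates are abbreviated by an inexact proximity operator.
Conditions \eqref{eq:D0}--\eqref{eq:Oi} are the inequalities that the authors
verify in their Section 3.3.2 and use in their Section 3.4. The tolerances are
arbitrary, so it does not matter whether $\gamma_i$ is absorbed into $\tau_i$.

For block $0$, the error must be measured from $\zeta_0^\ell$, as it is in
those sections. A word-for-word expansion of the abbreviation would measure it
from the forward point
$u^+=\zeta_0^\ell-\gamma_0A_\ell^{-1}\nabla f(\zeta_0^\ell)$, and the theorem
would then be false. Indeed, take $n_0=1$, $f(x)=(x-3)^2/2$,
$q(\zeta)=\zeta_0^2/2$, $g_i=0$, $A_\ell=\tau_0=1$ and $\gamma_0=1/2$. At
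$\zeta_0^\ell=1$ we have $u^+=2$. The function $\gamma_0q$ is $h(x)=x^2/4$, and
it satisfies $h(1)+\frac12|u^+-1|^2\le h(u^+)$ and
$|h'(1)|\le\tau_0|u^+-1|$. A constant sequence would thus be admissible,
although $\nabla_0\theta=-1$ along it.
\end{remark}

\subsubsection{Exact Proximal Steps}

In the exact method, $\zeta_0^{\ell+1}$ and $\zeta_i^{\ell+1}$ minimise the
left-hand sides of \eqref{eq:D0} and \eqref{eq:Di}. Minimisers exist by lower
semicontinuity and coercivity. Comparison with the previous value of the block
gives \eqref{eq:D0} and \eqref{eq:Di}. Fermat's rule gives \eqref{eq:O0} and
\eqref{eq:Oi} with $\tau_0=\overline\nu/\gamma_0$ and $\tau_i=1/\gamma_i$.
Theorem~\ref{th:main} below therefore also contains the result for exact steps
that is derived from TITAN in \cite[Section 3.3.1]{CCPS}.

\subsection{Convergence Analysis in the Inexact Case}\label{sec:convergence}

The following lemma contains all that we need to know about the algorithm.

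\begin{lemma}\label{lem:estimate}
Under Assumptions~\ref{as:model}--\ref{as:major}, let
$(\zeta^\ell)_{\ell\in\N}$ be a bounded sequence generated by
Algorithm~\ref{alg:main}. Then the values $\theta(\zeta^\ell)$ are finite and
non-increasing. Moreover, with
$\sigma_\ell=\sqrt{\theta(\zeta^\ell)-\theta(\zeta^{\ell+1})}$, there exists
$C>0$ such that, for every $\ell\in\N$,
\begin{equation}\label{eq:estimate}
\|\zeta^{\ell+1}-\zeta^\ell\|\le C\sigma_\ell
\qquad\text{and}\qquad
\dist(0,\partial\theta(\zeta^{\ell+1}))\le C\sigma_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Adding \eqref{eq:major} with $(u,v)=(\zeta_0^{\ell+1},\zeta_0^\ell)$ to
\eqref{eq:D0} gives
\[
\theta(\zeta^{\ell+1,1})
+\tfrac12(\gamma_0^{-1}-1)\|\Delta_0^\ell\|_{A_\ell}^2\le\theta(\zeta^\ell).
\]
Chaining this with \eqref{eq:Di} for $i=1,\dots,d$ yields
$\theta(\zeta^{\ell+1})+\frac\mu2\|\Delta^\ell\|^2\le\theta(\zeta^\ell)$, where
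$\mu=\min\{(\gamma_0^{-1}-1)\underline\nu,\gamma_1^{-1},\dots,
\gamma_d^{-1}\}>0$. Since $\theta(\zeta^0)$ is finite, the first assertion
follows, and $\|\Delta^\ell\|\le\sqrt{2/\mu}\,\sigma_\ell$.

By Proposition~\ref{prop:calculus}(ii),
\[
s=\nabla q(\zeta^{\ell+1})
+\big(\nabla f(\zeta_0^{\ell+1}),r_1^{\ell+1},\dots,r_d^{\ell+1}\big)
\in\partial\theta(\zeta^{\ell+1}).
\]
The intermediate points of all iterations lie in one bounded set, on which
$\nabla q$ has a Lipschitz constant $L_q$. Since
$\|\zeta^{\ell+1}-\zeta^{\ell+1,i+1}\|\le\|\Delta^\ell\|$, each block $s_i$
differs from the vector estimated in \eqref{eq:O0} or \eqref{eq:Oi} by at most
$(L_f+L_q)\|\Delta^\ell\|$. Hence $\|s\|\le\rho\|\Delta^\ell\|$ with
$\rho=\sum_{i=0}^d(\tau_i+L_f+L_q)$. Take $C=\max\{1,\rho\}\sqrt{2/\mu}$.
\end{proof}

We now prove the main theorem of \cite{CCPS}.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:model}--\ref{as:major}, every bounded sequence
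$(\zeta^\ell)_{\ell\in\N}$ generated by Algorithm~\ref{alg:main} has the
following properties:
\begin{enumerate}
\item[(i)] $\sum_{\ell=0}^{+\infty}\|\zeta^{\ell+1}-\zeta^\ell\|<+\infty$;
\item[(ii)] it converges to a critical point of $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a critical cluster point.}
Take a convergent subsequence $\zeta^{\ell_k}\to\zeta^*$. Lower semicontinuity
gives $\theta(\zeta^*)\le\theta(\zeta^0)<+\infty$, and continuity on
$\dom\theta$ then gives $\theta(\zeta^{\ell_k})\to\theta(\zeta^*)$. The
non-increasing sequence
\[
e_\ell=\theta(\zeta^\ell)-\theta(\zeta^*)
\]
therefore tends to $0$, and so does $\sigma_\ell$. By \eqref{eq:estimate} and
Proposition~\ref{prop:calculus}(i), $0\in\partial\theta(\zeta^*)$. Let
$\varepsilon,\eta,\varphi$ be given by the K\L{} property at $\zeta^*$. After
discarding finitely many iterates, we have $0\le e_\ell<\eta$ for every $\ell$.

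\medskip\noindent
\emph{Step 2: steps that end in the ball.}
The function
\[
\psi(t)=2C\varphi(t/2)+2\sqrt{2t}
\]
is continuous, increasing and concave on $[0,\eta)$, and $\psi(0)=0$. We claim
that
\begin{equation}\label{eq:onestep}
\|\zeta^{\ell+1}-\zeta^*\|<\varepsilon
\quad\Longrightarrow\quad
\sigma_\ell\le\psi(e_\ell)-\psi(e_{\ell+1}).
\end{equation}
We may assume that $\sigma_\ell>0$. Since $e_\ell=\sigma_\ell^2+e_{\ell+1}$,
one of these two summands is at least $e_\ell/2>0$. If it is $\sigma_\ell^2$,
then $\sigma_\ell\sqrt{2/e_\ell}\ge1$. If it is $e_{\ell+1}$, then the
monotonicity of $\varphi'$, \eqref{eq:estimate}, and \eqref{eq:KL} at
$\zeta^{\ell+1}$ give
$C\sigma_\ell\varphi'(e_\ell/2)\ge C\sigma_\ell\varphi'(e_{\ell+1})\ge1$. In
both cases,
\[
\sigma_\ell\,\psi'(e_\ell)
=C\sigma_\ell\,\varphi'(e_\ell/2)+\sigma_\ell\sqrt{2/e_\ell}\ge1 .
\]
By concavity,
$\psi(e_\ell)-\psi(e_{\ell+1})\ge\psi'(e_\ell)\,\sigma_\ell^2\ge\sigma_\ell$,
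which proves \eqref{eq:onestep}.

\medskip\noindent
\emph{Step 3: telescoping the truncated distance.}
Set $D_\ell=\min\{\|\zeta^\ell-\zeta^*\|,\varepsilon\}$. For \emph{every}
$\ell$,
\begin{equation}\label{eq:telescope}
D_\ell-D_{\ell+1}\le C\big(\psi(e_\ell)-\psi(e_{\ell+1})\big).
\end{equation}
Indeed, if $D_{\ell+1}=\varepsilon$, the left-hand side is non-positive and the
right-hand side is non-negative. Otherwise
$D_{\ell+1}=\|\zeta^{\ell+1}-\zeta^*\|<\varepsilon$, so the left-hand side is
at most $\|\zeta^{\ell+1}-\zeta^\ell\|\le C\sigma_\ell$, and
\eqref{eq:onestep} applies.

Sum \eqref{eq:telescope} from $\ell$ to $\ell_k-1$ and let $k\to+\infty$. Since
$D_{\ell_k}\to0$, we obtain
\[
D_\ell\le C\psi(e_\ell).
\]
The right-hand side tends to $0$, so $\zeta^\ell\to\zeta^*$, which is (ii).
Consequently \eqref{eq:onestep} applies to all large $\ell$. Summing it gives
$\sum_\ell\sigma_\ell<+\infty$, and (i) follows from \eqref{eq:estimate}.
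\end{proof}

\section{Application to Essentially Cyclic Updates}\label{sec:application}

A remark in \cite[Section 3.3]{CCPS} indicates, without proof, that the cyclic
order can be relaxed. The argument above covers this variant.

\begin{corollary}
Under Assumptions~\ref{as:model}--\ref{as:major}, update one block at a time
from the current point, by the rule \eqref{eq:D0}--\eqref{eq:O0} for block $0$
and the rule \eqref{eq:Di}--\eqref{eq:Oi} for the others. Suppose that, for
some $K$, any $K$ consecutive updates involve every block. If the resulting
sequence is bounded, then it has finite length and converges to a critical
point of $\theta$.
\end{corollary}

\begin{proof}
Let $\zeta^\ell$ be the point reached after $K\ell$ updates, and define
$\sigma_\ell$ as before. As in Lemma~\ref{lem:estimate}, an update of length
$\delta$ lowers $\theta$ by at least $\mu\delta^2/2$. The $K$ updates leading
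from $\zeta^\ell$ to $\zeta^{\ell+1}$ thus have total length
$\Lambda_\ell\le K\sqrt{2/\mu}\,\sigma_\ell$. Apply \eqref{eq:O0} or
\eqref{eq:Oi} to the last update of each block among these $K$. The second
part of the proof of Lemma~\ref{lem:estimate} then holds with $\Lambda_\ell$
in place of $\|\Delta^\ell\|$. Hence \eqref{eq:estimate} holds with $KC$ in
place of $C$. The proof of Theorem~\ref{th:main} shows that
$(\zeta^\ell)_{\ell\in\N}$ tends to a critical point and that
$\sum_\ell\sigma_\ell<+\infty$. Therefore $\sum_\ell\Lambda_\ell<+\infty$, and
the full sequence has finite length and the same limit.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

Table~\ref{tab:comparison} lists what each route to Theorem~\ref{th:main}
requires once the results it cites are written out. All three routes share
Lemma~\ref{lem:estimate} and the content of Step 1, and we claim no new idea
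there.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& Confinement & Uniformisation & This\\
Ingredient & \cite{ABS,FGP,CCPS} & \cite{PALM,Ochs} & paper\\
\midrule
Descent and subgradient estimates & yes & yes & yes\\
Criticality of a cluster point & yes & yes & yes\\
Recursion between consecutive steps & yes & yes & no\\
Choice of a restart index, and induction & yes & no & no\\
Properties of the whole cluster set & no & yes & no\\
Covering lemma for the K\L{} inequality & no & yes & no\\
Inequalities \eqref{eq:onestep} and \eqref{eq:telescope} & no & no & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients needed by three proofs of Theorem~\ref{th:main}.}
\label{tab:comparison}
\end{table}

After this common part, both earlier routes derive a recursion of the form
\[
2\|\Delta^\ell\|\le\|\Delta^{\ell-1}\|
+M\big(\varphi(e_\ell)-\varphi(e_{\ell+1})\big).
\]
It telescopes only along consecutive indices at which the K\L{} inequality is
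available. They must therefore show that all late indices are of this kind,
which is the purpose of the induction in \cite{ABS} and of the cluster set and
covering lemmas in \cite{PALM}. In the present proof, Step 2 takes the place
of the recursion and is of comparable length. The localisation work is
replaced by \eqref{eq:telescope}, which follows from the triangle inequality
and holds wherever the iterates lie.

\section{Conclusions}\label{sec:conclusions}

We proved the convergence theorem for P-SASL-PAM under its original
assumptions, for exact and inexact steps, directly from the definitions. The
K\L{} property is used at a single cluster point, and convergence comes from
one telescoping sum. Since the algorithm enters only through
\eqref{eq:estimate}, the same proof applies to any bounded descent sequence
satisfying these two bounds, for a K\L{} objective that is continuous on its
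domain.

\end{document}
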